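# Logarithmic-Order Abstractions for Safety Verification of Linear Systems with an Invariant Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-reduction abstraction replaces a large linear system by a small one driven by the same input. We show that linear abstractions can be exponentially smaller when they have their own convex input set. Consider a stable linear system with $p$ outputs, a compact initial set and a compact convex input set. Let an invariant ellipsoid bound the outputs by $\rho$, and let $\kappa$ measure the ratio of the fastest rate of the system to the decay rate of the ellipsoid. We construct a linear time-invariant (LTI) system of order
$$O\big(p\,\varepsilon^{-4}\log(\kappa/\varepsilon)\log^2(2/\varepsilon)\big)$$
whose set of output trajectories agrees with the original one within $\varepsilon\rho$, for all time. The numbers of states and inputs do not appear in this bound. With essentially one more logarithmic factor, the two systems simulate each other through causal interfaces. In contrast, we give systems of order at most $n$ with $\kappa=O(n^2)$ for which every LTI reduced-order model, and every approximately bisimilar LTI system, needs order $\Omega(n/\log n)$ at precision $10^{-3}\rho$. For fixed small $\varepsilon$ and large $\kappa$, the order $p\log\kappa$ is optimal, and $\rho$ cannot be replaced by the true peak output.

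## 1 Introduction

The cost of verifying a continuous or hybrid system by gridding, or by manipulating polyhedra, grows exponentially with the number of state variables. A specification usually mentions only a few outputs. It is therefore natural to verify a small system whose outputs stay within a known distance of the true ones.

Tran, Nguyen, Xiang and Johnson [2016] obtain such abstractions by balanced truncation, and raise the order until the error bound is small enough to decide the specification. This leaves a basic question: how many state variables does a sound linear abstraction need? They also observe that model reduction keeps the input unchanged, whereas abstraction in the sense of Girard and Pappas [2007a,b] may change it.

We show that this freedom can reduce the order exponentially. Measure the error relative to the output bound given by an invariant ellipsoid, and fix the relative precision. Then every stable linear system has a linear abstraction with $O(\log\kappa)$ states per output, where $\kappa$ is the ratio of its time scales (Definition 3). The abstraction is sound both for proving and for refuting properties of the outputs. If $\kappa$ is polynomial in the order $n$, this is $O(\log n)$ states per output. Neither model reduction nor approximate bisimulation has such a guarantee, since both can require nearly $n$ states.

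### 1.1 Related Work

Han and Krogh [2004] and Tran et al. [2016] verify a reduced-order model and account for its output error. Krylov methods handle very large sparse systems [Bak et al. 2019; Althoff 2020]. For oscillatory dynamics, their general error bounds require a dimension proportional to the norm of the system matrix times the horizon [Hochbruck and Lubich 1997]. This quantity plays the role of $\kappa$. The limits of linear reduction for transport-dominated problems have motivated nonlinear reduced models [Hesthaven et al. 2026]. Our abstractions remain linear. Only the correspondence between trajectories is nonlinear, and a verifier never evaluates it.

Girard and Pappas [2007a] introduced the approximate language, simulation and bisimulation relations used here. They computed the precision of projections of linear systems [2007b] and used interfaces for hierarchical control [2009]. Samari et al. [2026] and Niu et al. [2026] continue this line. These works construct and certify abstractions. To our knowledge, no logarithmic bound on the required order has been given.

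Our tools come from other fields.

- A Euclidean ball is uniformly close to a subspace of logarithmic dimension, although no linear map realizes the approximation [Kashin 1977; Garnaev and Gluskin 1984]. We need such a subspace that is invariant under time shifts.
- We obtain it by sampling frequencies from a spectral measure, as in random Fourier features [Rahimi and Recht 2007]. The measure is that of the Sz.-Nagy unitary dilation.
- The sampling is controlled by an inequality of Brugiapaglia et al. [2021], in the line of Rudelson and Vershynin [2008].
- One of our interfaces uses exponential weights [Cesa-Bianchi and Lugosi 2006], interleaved to handle delay as in Weinberger and Ordentlich [2002].

Cuchiero et al. [2020] apply random projections to contractive state-space systems, keeping the input unchanged.

**Contributions and Organization.** The contributions are:

- (a) LTI abstractions of order logarithmic in $\kappa$ for systems with an invariant ellipsoid, and of polylogarithmic order with causal interfaces in both directions (Theorem 1);
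- (b) an extension to input constraints that switch with a dwell time (Theorem 2);
- (c) a nearly linear lower bound for LTI model reduction and approximate bisimulation (Theorem 3);
- (d) lower bounds showing that the factor $p\log\kappa$ is necessary and that the ellipsoidal bound cannot be replaced by the true peak (Theorem 4).

Section 2 gives definitions and Section 3 constructs the abstraction. Sections 4 and 5 apply it to verification. Section 6 contains the lower bounds. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathrm i$ for the imaginary unit. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change between occurrences.

**Definition 1 (LTI system).** A system $M=(A,B,C,X_0,U)$ of order $n$ is
$$\dot x=Ax+Bu,\qquad y=Cx\in\mathbb R^p,\qquad x(0)\in X_0,\quad u(t)\in U.$$
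Here $X_0\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are nonempty and compact, $U$ is convex, and inputs are measurable. An abstraction is a system $M_r$ of the same kind, of order $k$. Absorbing its input matrix into its input set, we write it as
$$\dot z=A_rz+v,\qquad y_r=C_rz,\qquad z(0)\in Z_0,\quad v(t)\in V.$$

For $\delta\in\mathbb R^p$, two trajectories are *$\delta$-close* if $|y_i(t)-y_{r,i}(t)|\le\delta_i$ for all $i$ and all $t\ge0$. A scalar $\delta$ stands for the vector with equal entries.

**Definition 2 (Abstraction relations).**

1. Two systems are *$\delta$-trace equivalent* if every trajectory of either one is $\delta$-close to a trajectory of the other.
2. One system *$\delta$-simulates* another if there is a map, the *interface*, sending each trajectory of the second to a $\delta$-close trajectory of the first. The map must be causal. The new initial state depends only on the given one, and the new input on $[0,t]$ depends only on the given initial state and the given input on $[0,t]$.
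3. Two systems are *$\delta$-bisimilar* if there is a relation between their states with three properties. Every initial state of either system is related to an initial state of the other. Related states have outputs within $\delta$. From related states, every input of either system can be answered by an input of the other that keeps the states related at all times.
4. A *$\delta$-output abstraction* of $M$ has $V=B_rU$ and simulates $M$ within $\delta$ through the interface $v=B_ru$. This is what model reduction provides.

We scale $B$ so that $U$ lies in the Euclidean unit ball, and assume that the rows $C_i$ of $C$ are nonzero.

**Definition 3 (Certificate).** A *certificate* for $M$ is a pair $P\succ0$, $\alpha>0$ with
$$AP+PA^T+\alpha P+\alpha^{-1}BB^T\preceq0,\qquad X_0\subset\{x:x^TP^{-1}x\le1\}.\tag{1}$$
Its *output bound* $\rho\in\mathbb R^p$ and *time-scale ratio* $\kappa$ are
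$$\rho_i=(C_iPC_i^T)^{1/2},\qquad \kappa=2+\|P^{-1/2}AP^{1/2}\|/\alpha .$$

Condition (1) is the usual matrix inequality for an invariant ellipsoid [Abedor et al. 1996], and it gives $|y_i(t)|\le\rho_i$. Every asymptotically stable system has a certificate: choose $\alpha$ with $A+\frac\alpha2I$ Hurwitz and solve a Lyapunov equation.

**Remark 1.** If $r(A)$ is the spectral radius, then $\kappa\le2+3n\,r(A)/\alpha$, however badly $P$ is conditioned. Indeed, $\tilde A=P^{-1/2}AP^{1/2}$ satisfies $\tilde A+\tilde A^T\preceq0$. The strictly triangular part of its Schur form therefore has norm at most
$$\|\tilde A+\tilde A^T\|_F\le|\operatorname{tr}(\tilde A+\tilde A^T)|\le2n\,r(A).$$

Changing coordinates and rescaling time and outputs, we may assume $P=I$, $\alpha=1$ and $|C_i|=1$. We call such a system *normalized*. It satisfies $A+A^T+I+BB^T\preceq0$, so $\|A\|\le\kappa-2$ and $\|B\|\le\sqrt{2\kappa}\le\kappa$. Differentiating $e^t|e^{A^Tt}\xi|^2$ gives
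$$\|e^{At}\|\le e^{-t/2},\qquad\int_0^\infty e^{t}\,|B^Te^{A^Tt}\xi|^2\,dt\le|\xi|^2.\tag{2}$$
By the Cauchy–Schwarz inequality,
$$\Big|\int_0^\infty e^{Ar}Bg(r)\,dr\Big|^2\le\int_0^\infty e^{-r}|g(r)|^2\,dr.\tag{3}$$

## 3 Abstractions from Random Poles and Input Averaging

We treat the zero-input response first and then the zero-state response. The system is normalized in Lemmas 1–3.

### 3.1 The Zero-Input Response

The abstraction consists of $q$ damped oscillators for each output, so $k=2pq$. Its state has blocks $z^{(i)}=(z_{i1},\dots,z_{iq})$ with $z_{ij}\in\mathbb R^2$, and
$$A_r=-\tfrac14I+\operatorname{diag}_{i,j}\begin{pmatrix}0&\omega_{ij}\\-\omega_{ij}&0\end{pmatrix},\qquad(C_rz)_i=q^{-1/2}\sum_{j=1}^q(1\ \ 0)\,z_{ij}.\tag{4}$$
Put $\|z\|_*=\max_i|z^{(i)}|$. We compare states through the seminorm
$$D(x,z)=\sup_{t\ge0}\ e^{t/8}\,\|Ce^{At}x-C_re^{A_rt}z\|_\infty .$$

**Lemma 1.** *Let $0<\eta\le\frac12$. There are $q\le c\,\eta^{-2}\log(\kappa/\eta)\log^2(1/\eta)$ and frequencies $\omega_{ij}$ such that for every $x\in\mathbb R^n$ some $z$ satisfies*
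$$\|z\|_*\le\sqrt2\,|x|,\qquad D(x,z)\le4\eta|x|.$$

The proof is in Appendix A.1. The dependence of $z$ on $x$ is nonlinear.

### 3.2 The Zero-State Response

Applying Lemma 1 directly to $Bu(t)$ would cost a factor $\|B\|$, which may be of order $\sqrt\kappa$. We first average the input along the flow. For $0<\tau\le\frac14$, let
$$W=\Big\{\frac1\tau\int_0^\tau e^{Ar}Bg(r)\,dr\ :\ g:[0,\tau]\to U\text{ measurable}\Big\}.$$
This set is compact and convex. By (3) it lies in the ball of radius $\tau^{-1/2}$, whatever the size of $B$. The next lemma compares inputs in $BU$ with inputs in $W$, and serves in both directions.

**Lemma 2.** *Let $f:[a,b+\tau]\times[0,\tau]\to U$ be measurable, and put*
$$w(t)=\frac1\tau\int_0^\tau e^{Ar}Bf(t,r)\,dr\in W,\qquad\bar u(t)=\frac1\tau\int_0^\tau f(t+r,r)\,dr\in U.\tag{5}$$
*Then $\big|\int_a^be^{A(b-s)}\big(B\bar u(s)-w(s)\big)ds\big|\le\sqrt\tau$.*

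*Proof.* Substituting $t=s+r$ in the term with $w$, the integral equals
$$\frac1\tau\int_0^\tau\Big(\int_a^b-\int_{a-r}^{b-r}\Big)e^{A(b-s)}Bf(s+r,r)\,ds\,dr.$$
The two inner intervals differ by a subset of $(-\infty,b]$ of measure at most $2r$. By (3), the inner term has norm at most $\sqrt{2r}$. The average of this bound is $\frac{2\sqrt2}{3}\sqrt\tau<\sqrt\tau$. ∎

The input $\bar u$ in (5) looks ahead by $\tau$, so a causal interface learns it only with delay $\tau$. The cost of this delay depends only logarithmically on $\kappa$.

**Lemma 3.** *Let $U(s)$ be a piecewise constant family of nonempty compact convex subsets of the unit ball, and let $\bar u(s)\in U(s)$ be measurable. There is a rule that chooses $u(s)\in U(s)$, using only $U(\cdot)$ on $[0,s]$ and $\bar u$ on $[0,s-\tau]$, such that for all $t\ge0$*
$$\Big\|C\int_0^te^{A(t-s)}B\big(u(s)-\bar u(s)\big)ds\Big\|_\infty\le8\sqrt{\Lambda\tau},\qquad\Lambda=\log(6p\kappa/\tau^2).$$

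The proof is in Appendix A.2.

### 3.3 The Abstraction and Its Error Bound

**Theorem 1.** *Let $M$ have a certificate with output bound $\rho$ and time-scale ratio $\kappa$, and let $0<\varepsilon\le1$.*

*(a) There is a stable LTI system of order*
$$k\le c\,p\,\varepsilon^{-4}\log(\kappa/\varepsilon)\log^2(2/\varepsilon)$$
*that is $\varepsilon\rho$-trace equivalent to $M$ and $\varepsilon\rho$-simulates $M$. If $U=\{0\}$, then $\varepsilon^{-4}$ can be replaced by $\varepsilon^{-2}$.*

*(b) Let $L=\log(2p\kappa/\varepsilon)$. There is a stable LTI system $M_r$ of order*
$$k\le c\,p\,\varepsilon^{-4}L^2\log^2(2L/\varepsilon)$$
*such that each of $M$ and $M_r$ $\varepsilon\rho$-simulates the other.*

*Proof.* Normalize $M$, and take $(A_r,C_r)$ from Lemma 1. The parameters $\eta$ and $\tau$ are chosen below.

Call $x\in X_0$ and $z$ *partners* if $\|z\|_*\le\sqrt2$ and $D(x,z)\le4\eta$. Call $w\in W$ and $v$ *partners* if $\|v\|_*\le\sqrt{2/\tau}$ and $D(w,v)\le4\eta/\sqrt\tau$. Define
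$$Z_0=\{\text{partners of points of }X_0\},\qquad V=\{\text{partners of points of }W\}.$$
Both sets are compact, and $V$ is convex because $D$ is a seminorm. Every point of $X_0$ or $W$ has a partner by Lemma 1. Every point of $Z_0$ or $V$ has one by definition.

Suppose that $\bar u$ and $w$ come from the same $f$ in (5), that $x(0)$ and $z(0)$ are partners, and that $w(t)$ and $v(t)$ are partners for almost all $t$. Drive $M$ by $\bar u$ and $M_r$ by $v$. Lemma 2 and variation of constants give
$$\|y(t)-y_r(t)\|_\infty\le\sqrt\tau+4\eta+\frac{4\eta}{\sqrt\tau}\int_0^te^{-s/8}ds\le\sqrt\tau+\frac{34\eta}{\sqrt\tau}.\tag{6}$$

*From $M$ to $M_r$.* Extend the given input $u$ to negative times by a fixed point of $U$, and put $f(t,r)=u(t-r)$. Then $\bar u=u$, and $w(t)$ depends only on the past of $u$. Choose partners $z(0)$ of $x(0)$ and $v(t)$ of $w(t)$. This is a causal interface with error (6).

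*From $M_r$ to $M$.* Choose partners $x(0)$ of $z(0)$ and $w(t)$ of $v(t)$. Choose a function $f(t,\cdot)$ representing $w(t)\in W$. Then $\bar u$ is an admissible input with error (6). Its restriction to $[0,t-\tau]$ is determined by $v$ on $[0,t]$. Lemma 3 therefore turns it into a causal interface, with additional error $8\sqrt{\Lambda\tau}$.

The choices of $v(t)$, $w(t)$ and $f(t,\cdot)$ are made by fixed Borel selections. These exist because the relations involved are compact, using the weak topology of $L^2[0,\tau]$ for $f(t,\cdot)$. We take a jointly measurable version of $f$. By Fubini's theorem, changing the version changes $\bar u$ only on a null set.

For (a), take $\tau=\varepsilon^2/4$ and $\eta=\varepsilon^2/136$, so that the right side of (6) equals $\varepsilon$. If $U=\{0\}$, take $V=\{0\}$ and $\eta=\varepsilon/4$ instead.

For (b), take $\tau=\varepsilon^2/(c_2L)$ and $\eta=\varepsilon\sqrt\tau/68$. Since $L\ge1$, we have $\Lambda\le6L+2\log c_2$. For a large constant $c_2$, this gives $\sqrt\tau+8\sqrt{\Lambda\tau}\le\varepsilon/2$, so the total error is at most $\varepsilon$. In each case Lemma 1 gives the stated bound on $k=2pq$. ∎

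### 3.4 Obtaining the Abstraction

The frequencies are independent samples from an explicit rational density, restricted to a bounded interval. If a sample must be certified, one can use $O(\eta^{-4}\log(\kappa/\eta))$ frequencies per output and check an explicit list of scalar inequalities (Remark 3).

The sets $Z_0$ and $V$ are projections of sets defined through the full-order model. Their support functions are values of convex programs when $X_0$ is convex. Theorem 1 bounds the number of state variables. It does not assert that these two sets have short descriptions.

## 4 Safety Verification with the Abstraction

Let $S$ be any set of output signals. A system *satisfies* $S$ if all its outputs belong to $S$. This covers safe regions and temporal properties of the outputs. Let $S^{+\delta}$ consist of the signals that are $\delta$-close to some member of $S$. Let $S^{-\delta}$ consist of the signals for which every $\delta$-close signal belongs to $S$.

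**Corollary 1.** *Let $M$ and $M_r$ be as in Theorem 1(a), and put $\delta=\varepsilon\rho$. If $M_r$ satisfies $S^{-\delta}$, then $M$ satisfies $S$. If $M_r$ violates $S^{+\delta}$, then $M$ violates $S$. One of these two tests succeeds whenever $M$ satisfies $S^{-2\delta}$ or violates $S^{+2\delta}$.*

*Proof.* Apply the two directions of trace equivalence and the triangle inequality. ∎

For polytopes and ellipsoids, the transformed specifications of Tran et al. [2016] can be used for the two tests.

**Remark 2.** In normalized units, $\|z(t)\|_*=O(1/\varepsilon)$, the flow contracts $\|\cdot\|_*$ at rate $\frac14$, and $\|C_rz\|_\infty\le\|z\|_*$. Sample with period $\theta\le1$ and round to a net of mesh $\varepsilon\theta$, as in Pola et al. [2008]. This adds error $O(\varepsilon)$ and uses at most $(c/(\varepsilon^2\theta))^k$ states. For fixed $p,\varepsilon,\theta$, that number is polynomial in $\kappa$.

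Unstable systems can be treated over bounded time intervals.

**Corollary 2.** *Suppose that (1) holds for $A-\gamma I$ in place of $A$, where $0\le\gamma\le\alpha$, and define $\rho,\kappa$ from this certificate. There is an LTI system, of the order in Theorem 1(a), that is trace equivalent to $M$ with the time-dependent precision $2\varepsilon e^{\gamma t}\rho$.*

*Proof.* Normalize, so that $\gamma\le1$. Apply Lemma 1 to $A-\gamma I$, and add $\gamma I$ to $A_r$. Define $W$ using $A$. Its radius is at most $e^{\gamma\tau}\tau^{-1/2}\le2\tau^{-1/2}$, so double the bounds that define input partners. On $[0,t]$, the bound of Lemma 2 is multiplied by $e^{\gamma(t+\tau)}$. Each term of (6) therefore grows by a factor of at most $2e^{\gamma t}$. ∎

Every system meets this hypothesis with $\gamma=\alpha$ large enough.

## 5 Abstraction and Verification for Switched Input Constraints

Now let a discrete supervisor act on the plant. Each of finitely many locations $\ell$ has a nonempty compact convex input set $U_\ell$ in the unit ball, for instance a commanded value plus a disturbance. The matrices $A,B,C$ are common to all locations, and the state is not reset.

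A *schedule* is a right-continuous location signal $\sigma$ whose switching times are at least $\theta/\alpha$ apart, where $0<\theta\le1$. Inputs satisfy $u(t)\in U_{\sigma(t)}$.

**Theorem 2.** *Assume (1). There are $A_r,C_r,Z_0$ and compact convex sets $V_\ell$ such that, under every common schedule, the plant and the abstraction $\varepsilon\rho$-simulate each other. The interfaces are causal in the schedule as well. The order is at most the bound of Theorem 1(b) evaluated at $\varepsilon\theta/4$, independently of the number of locations.*

*Proof.* Normalize, and construct $W_\ell$ and $V_\ell$ from $U_\ell$ as in Theorem 1. The pair $(A_r,C_r)$ does not depend on the input set.

Apply (5) separately on each interval on which $\sigma$ has a constant value $\ell$. From plant to abstraction, replace $u$ outside that interval by a fixed point of $U_\ell$. In the other direction, extend $f$ past the interval by that point. In both cases $\bar u(s)\in U_{\sigma(s)}$.

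Lemma 2 contributes $\sqrt\tau$ for each interval. By (2), the sum of these contributions at any time is at most
$$\sqrt\tau\Big(1+\sum_{j\ge0}e^{-j\theta/2}\Big)\le4\sqrt\tau/\theta .$$
The other terms of (6) are unchanged. In the reverse direction, $\bar u$ on $[0,t-\tau]$ is determined by $(v,\sigma)$ on $[0,t]$, so Lemma 3 applies with $U(s)=U_{\sigma(s)}$. The total error is at most $4/\theta$ times that in Theorem 1(b). ∎

Suppose that the schedule comes from a hybrid automaton that enforces the dwell time, and whose guards and invariants read only $y$ and clocks. Replace the plant by its abstraction. Enlarge the guards, invariants and unsafe set by $\varepsilon\rho$ in the output coordinates.

By Theorem 2, safety of the new automaton implies safety of the original. An unsafe execution of the new automaton gives one of the original with these sets enlarged by $2\varepsilon\rho$. For this class of automata, this carries out the extension to hybrid systems proposed by Tran et al. [2016].

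## 6 Lower Bounds and Comparison

We first show that the two established approaches cannot achieve the order in Theorem 1.

**Theorem 3.** *For every large $n$ there is a single-input, single-output system of order at most $n$, with $X_0=\{0\}$, $U=[-1,1]$ and a certificate with $\rho\le1$ and $\kappa=O(n^2)$, that has the following property. Every LTI system that is $10^{-3}$-bisimilar to it has order at least $c\,n/\log n$. So does every $10^{-3}$-output abstraction.*

The proof is in Appendix A.3. In these examples the true peak output is at least $0.99$, so the ellipsoidal bound is nearly exact. The proof uses the fact that a bisimulation must survive an opponent who keeps changing which system it drives. Two separate simulations need not survive this.

The next theorem shows the limits of Theorem 1.

**Theorem 4.** *(a) Let $0<\varepsilon\le10^{-2}$, and let $N\ge p/\varepsilon^2$ be an integer. There is a system of order $2pN$ with $p$ outputs, $U=\{0\}$ and a certificate with $\rho_i=1$ and $\kappa\le N^5$, such that every $\varepsilon$-trace equivalent LTI system has order at least*
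$$c\,p\,\varepsilon^{-2}\log N/\log(1/\varepsilon).$$

*(b) For infinitely many $n$ there is a system of order $n$ with one input, two outputs bounded by $1$, and a certificate with $\kappa=O(n^2)$, such that every $\frac16$-trace equivalent LTI system has order at least $c\sqrt n$.*

The proof is in Appendix A.4. By part (a), for fixed small $\varepsilon$ and $\kappa$ large in terms of $p/\varepsilon$, the worst-case order is $\Theta(p\log\kappa)$. In that range, the bound for systems without inputs is also sharp in $\varepsilon$, up to a factor $\log^3(1/\varepsilon)$. By part (b), Theorem 1 becomes false if $\rho$ is replaced by the true peak output.

| Relation | Lower bound | Upper bound |
|---|---|---|
| Output abstraction | $\Omega(n/\log n)$ | $n$ |
| Approximate bisimulation | $\Omega(n/\log n)$ | $n$ |
| Simulation in both directions | $\Omega(\log n)$ | $O((\log n\,\log\log n)^2)$ |
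| Trace equivalence | $\Omega(\log n)$ | $O(\log n)$ |

*Table 1. Worst-case order of an LTI abstraction at precision $10^{-3}\rho$, for single-output systems of order at most $n$ with $\kappa\le n^5$.*

## 7 Conclusion and Future Work

At fixed precision relative to an invariant ellipsoid, the output behavior of a stable linear system can be reproduced with $O(\log\kappa)$ linear states per output. Keeping the input unchanged, or requiring a bisimulation, can raise the order exponentially.

These results are asymptotic. The constants are large, and we make no claim about performance on existing benchmarks. For systems with inputs, the exponent of $1/\varepsilon$ lies between $2$ and $4$ and remains undetermined. It is also open whether simulation in both directions needs the second logarithm, and when the input set $V$ has a short description.

## Appendix: Proofs

We use three published results.

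**Fact A** [Brugiapaglia et al. 2021, Theorem 1.1]. There are absolute constants $\beta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_q$ be independent copies of a random vector $X\in\mathbb C^N$ whose coordinates have modulus at most $1$. Let $\mathcal T\subset\{\mu:\|\mu\|_1\le\sqrt s\}$, $0<\beta<\beta_0$ and $q\ge c_0\beta^{-2}s\log(eN)\log^2(s/\beta)$. Then, with probability exceeding $1-2e^{-\beta^2q/s}$,
$$\sup_{\mu\in\mathcal T}\Big|\frac1q\sum_j|\langle\mu,X_j\rangle|^2-\mathbb E|\langle\mu,X\rangle|^2\Big|\le c_1\beta\Big(1+\sup_{\mu\in\mathcal T}\mathbb E|\langle\mu,X\rangle|^2\Big).$$

**Fact B** [Warren 1968; Goldberg and Jerrum 1995]. A list of $N$ real polynomials of degree at most $d$ in $l\le N$ variables has at most $(8edN/l)^l$ sign patterns in $\{-1,0,1\}^N$.

**Fact C** [Alon 2009]. Let $1/(2\sqrt N)\le\beta<\frac14$. A real $N\times N$ matrix whose entries are within $\beta$ of those of the identity has rank at least $c\log N/(\beta^2\log(1/\beta))$.

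### A.1 Proof of Lemma 1

The outputs are treated separately, so fix $i$. Put
$$F=A+\tfrac14I,\qquad Q=-(F+F^T)\succeq\tfrac12I.$$
Then $\|F\|\le\kappa$, $\|Q\|\le2\kappa$ and $\|e^{Ft}\|\le1$. Differentiating $|e^{F^Ts}\xi|^2$ shows that
$$|\xi|^2=\int_0^\infty|Q^{1/2}e^{F^Ts}\xi|^2ds.\tag{7}$$

*The spectral measure.* Let $g(s)=Q^{1/2}e^{F^Ts}C_i^T$ for $s\ge0$, and $g(s)=0$ for $s<0$. By (7) and Plancherel's theorem,
$$d\nu(\omega)=\frac1{2\pi}\big|Q^{1/2}(\mathrm i\omega I-F^T)^{-1}C_i^T\big|^2d\omega$$
is a probability measure. For $|\omega|>\kappa$, its density is at most $\kappa/(\pi(|\omega|-\kappa)^2)$. Hence its mass outside $[-\Omega,\Omega]$ is at most $\eta^2$, where $\Omega=\kappa(1+\eta^{-2})$. Let $\nu'$ be $\nu$ conditioned on this interval.

Put $T=8\log(1/\eta)$, and let $t_1,\dots,t_N$ be the multiples of $\eta/\Omega$ in $[0,T]$. Then $\log(eN)\le c\log(\kappa/\eta)$. For $\mu\in\mathbb R^N$, define
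$$\xi(\mu)=\sum_l\mu_le^{F^Tt_l}C_i^T,\qquad\hat\mu(\omega)=\sum_l\mu_le^{\mathrm i\omega t_l},\qquad E(\mu)=\int|\hat\mu|^2d\nu'.$$
Apply (7), extend the integral to the whole line, and use Plancherel's theorem:
$$|\xi(\mu)|^2=\int_0^\infty\Big|\sum_l\mu_lg(s+t_l)\Big|^2ds\le\int|\hat\mu|^2d\nu\le E(\mu)+\eta^2\|\mu\|_1^2.\tag{8}$$

*Sampling.* Draw $\omega_1,\dots,\omega_q$ independently from $\nu'$. Let $F_r$ be the corresponding skew-symmetric block of $A_r+\frac14I$, and let $c_r^T$ be the corresponding output row in (4). Then $|c_r|=1$, and the vector $\zeta(\mu)=\sum_l\mu_le^{F_r^Tt_l}c_r$ satisfies
$$|\zeta(\mu)|^2=\frac1q\sum_j|\hat\mu(\omega_j)|^2.$$

Apply Fact A with $X=(e^{\mathrm i\omega t_l})_l$, $s=\eta^{-2}$ and
$$\mathcal T=\{\mu\in\mathbb R^N:E(\mu)=1,\ \|\mu\|_1\le1/\eta\}.$$
Take a constant $\beta<\beta_0$ with $2c_1\beta\le\frac12$. For $q$ of the stated size, with positive probability $|\zeta(\mu)|^2\ge\frac12$ on all of $\mathcal T$. Fix such a sample. By homogeneity, every $\mu$ satisfies $E(\mu)\le2|\zeta(\mu)|^2$ or $E(\mu)\le\eta^2\|\mu\|_1^2$. With (8), this gives
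$$|\xi(\mu)|\le\sqrt2\,\big(|\zeta(\mu)|+\eta\|\mu\|_1\big).\tag{9}$$

*Duality.* Fix $x$. On the subspace $\{(\zeta(\mu),\mu)\}$ of $\mathbb R^{2q}\times\mathbb R^N$, consider the linear functional $x^T\xi(\mu)$. By (9), it is dominated by $\sqrt2|x|(|\zeta|+\eta\|\mu\|_1)$. The Hahn–Banach theorem gives $z\in\mathbb R^{2q}$ and $d\in\mathbb R^N$ with
$$x^T\xi(\mu)=z^T\zeta(\mu)+d^T\mu,\qquad|z|\le\sqrt2|x|,\qquad\|d\|_\infty\le\sqrt2\eta|x|.$$
Thus $G(t)=C_ie^{Ft}x-c_r^Te^{F_rt}z$ satisfies $|G(t_l)|\le\sqrt2\eta|x|$ for every $l$.

Since $|G'|\le(1+\sqrt2)\Omega|x|$, we obtain $|G|\le4\eta|x|$ on $[0,T]$. For $t>T$, we have $|G(t)|\le(1+\sqrt2)|x|$ and $e^{-t/8}\le\eta$. Hence $e^{-t/8}|G(t)|\le4\eta|x|$ for all $t\ge0$. The error in output $i$ is $e^{-t/4}G(t)$, so taking $z^{(i)}=z$ proves the lemma. ∎

**Remark 3.** Suppose that $\big|q^{-1}\sum_j\cos(\omega_jt_l)-\int\cos(\omega t_l)\,d\nu'\big|\le\eta^2$ for every $l$. Expanding the squares gives $E(\mu)\le|\zeta(\mu)|^2+\eta^2\|\mu\|_1^2$, and (9) follows. By Hoeffding's inequality, these $N$ conditions hold with high probability for $q=O(\eta^{-4}\log(eN))$. This version does not use Fact A.

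### A.2 Proof of Lemma 3

Let $h_i(r)=C_ie^{Ar}B$ and $d(t)=\int_0^te^{A(t-s)}B(u-\bar u)(s)\,ds$. By (3), $|d|\le2$, and so $|\dot d|\le4\kappa$. Put $T=\log(1/\tau)$. By (2),
$$\int_0^\infty|h_i|^2\le1,\qquad\int_T^\infty|h_i|\le\sqrt\tau.$$

A *test* $a$ consists of an output index $i$, a sign, and a time $t_a\ge0$ that is a multiple of $\tau/\kappa$. Put $g_a(s)=\pm h_i(t_a-s)$ when $0\le t_a-s\le T$, and $g_a(s)=0$ otherwise. The preceding bounds give
$$\sup_t\|Cd(t)\|_\infty\le\sup_a\int_0^\infty g_a(u-\bar u)\,ds+2\sqrt\tau+4\tau.\tag{10}$$

For the blocks $I_j=[j\tau,(j+1)\tau)$, $j\ge0$, put
$$\ell_j(a)=\int_{I_j}g_a(u-\bar u)\,ds,\qquad b_j(a)=2\int_{I_j}|g_a|\,ds.$$
Then $|\ell_j(a)|\le b_j(a)$ and $\sum_jb_j(a)^2\le4\tau$. The numbers $b_j(a)$ are known in advance.

*The rule.* Let $\lambda=\sqrt{\Lambda/\tau}$. Define weights separately along even and odd blocks by
$$\pi_0(a)=\pi_1(a)=e^{t_a},\qquad\pi_{j+2}(a)=\pi_j(a)\exp\big(\lambda\ell_j(a)-\lambda^2b_j(a)^2\big).$$
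For $s\in I_j$, let $u(s)$ be the least-norm minimizer over $U(s)$ of the linear function
$$u\mapsto\sum_a\pi_j(a)\,e^{-\lambda^2b_j(a)^2}g_a(s)\,u.$$
Only finitely many terms are nonzero. The weights $\pi_j$ use $\bar u$ only up to time $(j-1)\tau\le s-\tau$, as required. Since $\bar u(s)\in U(s)$,
$$\sum_a\pi_j(a)\,e^{-\lambda^2b_j(a)^2}\ell_j(a)\le0.\tag{11}$$

*The estimate.* The elementary inequality $e^x\le x+e^{x^2}$ implies
$$e^{x-\beta^2}\le1+xe^{-\beta^2}\qquad\text{for }|x|\le\beta.\tag{12}$$
Fix a test $a^*$, and let $\mathcal A=\{a:t_a\le t_{a^*}+\tau+T\}$. If $j\tau\le t_{a^*}$, then $g_a$ vanishes on $I_j$ for every $a\notin\mathcal A$. For these $j$, (11) and (12) give $\sum_{\mathcal A}\pi_{j+2}\le\sum_{\mathcal A}\pi_j$. The two initial sums are at most
$$\frac{2p\,e^{t_{a^*}+\tau+T}}{1-e^{-\tau/\kappa}}\le\frac{6p\kappa}{\tau^2}e^{t_{a^*}}=e^{\Lambda}e^{t_{a^*}}.$$

Blocks with $j\tau>t_{a^*}$ contribute nothing to $a^*$. Therefore the sum of $\lambda\ell_j(a^*)-\lambda^2b_j(a^*)^2$ over each parity of $j$ is at most $\Lambda$. Adding the two parities,
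$$\sum_j\ell_j(a^*)\le2\Lambda/\lambda+4\lambda\tau=6\sqrt{\Lambda\tau}.$$
Finally, $\tau\le\frac14$ and $\Lambda\ge4$ give $2\sqrt\tau+4\tau\le2\sqrt{\Lambda\tau}$. The lemma follows from (10). ∎

### A.3 Proof of Theorem 3

Put $\delta=10^{-3}$, and let $N$ be large.

*A sign sequence.* Consider real sequences of length $N$ that satisfy a monic linear recurrence of order $k_0\le N/2$. Their terms are polynomials of degree at most $N$ in the $k_0$ coefficients and the $k_0$ initial values. By Fact B, they have at most $(8eN^2)^{2k_0}$ sign patterns.

Each pattern agrees in at least $3N/4$ places with at most $2^{0.82N}$ vectors in $\{\pm1\}^N$. Take $k_0=\lfloor cN/\log N\rfloor$ with $c$ small. Then some $(s_0,\dots,s_{N-1})\in\{\pm1\}^N$ has the following property:

(∗) No sequence satisfying a monic recurrence of order at most $k_0$ has sign $s_j$ at $3N/4$ or more of the indices $j$.

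*The system.* Let $\vartheta$ be the $1$-periodic function equal to $s_j$ on $[j/N,(j+1)/N)$. Let $\varphi$ be its Fejér mean of degree $KN$. Then $|\varphi|\le1$.

Translation by $r$ changes $\vartheta$ by at most $2N|r|$ in $L^1[0,1]$. The Fejér kernel has mass $O(1/(K\delta))$ outside $|r|\le\delta/(4N)$. Hence $\int_0^1|\varphi-\vartheta|\le\delta$ for a large absolute constant $K$.

Take $N=\lfloor(n-1)/(2K)\rfloor$, and let $(A,B,C)$ be a minimal realization of $h(t)=e^{-t}\varphi(t)$. Its order is at most $2KN+1\le n$. The pair
$$\alpha=1,\qquad P=\int_0^\infty e^te^{At}BB^Te^{A^Tt}dt$$
is a certificate with $\rho^2=\int_0^\infty e^{-t}\varphi^2\le1$. Remark 1 gives $\kappa=O(n^2)$. The true peak output is $\int_0^\infty|h|\ge1-2\delta$.

*A consequence of bisimilarity.* Let $M_r$ be $\delta$-bisimilar to this system, with $z_0$ related to $0$. Fix finitely many times $t_l$ and real weights $\mu_l$. Put
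$$\phi(s)=\sum_{t_l>s}\mu_lh(t_l-s),\qquad\zeta(s)=\sum_{t_l>s}\mu_lC_re^{A_r(t_l-s)},\qquad\psi_\pm(s)=\max_{v\in V}\big(\pm\zeta(s)v\big).$$
With $\beta=\sum_l\mu_lC_re^{A_rt_l}z_0$, we have
$$\sum_l\mu_l(y-y_r)(t_l)=\int_0^\infty(\phi u-\zeta v)\,ds-\beta.$$

Let $J\subset[0,\infty)$ be a finite union of intervals. On $J$, drive $M$ by $u=\operatorname{sign}\phi$ and let $M_r$ answer. Off $J$, drive $M_r$ by a minimizer of $\zeta v$ and let $M$ answer. The states remain related throughout, so
$$\int_J(|\phi|-\psi_+)+\int_{J^c}(\psi_--|\phi|)-\beta\le\delta\|\mu\|_1.$$
Average this with the same inequality for $-\mu$, and put $\psi=(\psi_++\psi_-)/2$. The term $\beta$ cancels. Letting $J$ approximate the set $\{|\phi|>\psi\}$ gives
$$\int_0^\infty\big|\,|\phi|-\psi\,\big|\,ds\le\delta\|\mu\|_1.\tag{13}$$

*Extracting one impulse response.* Let $\mathcal G$ be the compact symmetric family of functions $t\mapsto e^tC_re^{A_rt}v$ with $v\in(V-V)/2$. For $b\in\{-1,0,1\}$, put
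$$E_b(t,t')=\Big|\,|\varphi(t)+b\varphi(t')|-\max_{g\in\mathcal G}|g(t)+bg(t')|\,\Big|.$$
Apply (13) with weight $1$ at time $2$ and weight $be^r$ at time $2+r$, where $|r|\le1$. At $s=2-t$, with $t$ and $t+r$ in $(0,1]$, the integrand is $e^{-t}E_b(t,t+r)$. Integrating also over $r$ gives
$$\iint_{[0,1]^2}E_b\le2e(1+e)\delta\le21\delta.$$
Thus the function
$$E(t,t')=\sum_bE_b(t,t')+|\varphi-\vartheta|(t)+|\varphi-\vartheta|(t')$$
has integral at most $65\delta$ over $[0,1]^2$.

Fix $t$ with $\int_0^1E(t,t')\,dt'\le65\delta$, and choose $g\in\mathcal G$ maximizing $\vartheta(t)g(t)$. For every $t'$, the term $b=0$ gives $\vartheta(t)g(t)\ge1-E(t,t')$. The term $b=-\vartheta(t)\vartheta(t')$ gives
$$|\vartheta(t)g(t)-\vartheta(t')g(t')|\le E(t,t').$$
Hence $\vartheta(t')g(t')\ge1-2E(t,t')$. By Markov's inequality, $\vartheta g>0$ on $[0,1]$ outside a set of measure at most $130\delta<\frac14$.

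By averaging, there is $a\in[0,1/N)$ such that $g(a+j/N)$ has sign $s_j$ for at least $3N/4$ indices $j$. By the Cayley–Hamilton theorem, this sequence satisfies a monic recurrence of order $k$. Property (∗) forces $k>k_0$.

Finally, for an output abstraction, the pairs of states reached under a common input from $(0,z_0)$ form a bisimulation with the abstraction started at $z_0$. The same bound therefore applies. ∎

### A.4 Proof of Theorem 4

**Part (a).** Index the outputs by $a=1,\dots,p$, and put $\Omega_a=2\pi aN^4$. Use complex states $x_{al}$, $0\le l<N$, each regarded as two real states:
$$\dot x_{al}=\big(-1+\mathrm i(\Omega_a+2\pi l)\big)x_{al},\qquad y_a=N^{-1/2}\operatorname{Re}\sum_lx_{al}.$$
Let $X_0$ be the unit ball and $B=0$. Then $P=I$, $\alpha=1$ is a certificate with $\rho_a=1$ and $\kappa\le N^5$. Let $M_r$ be $\varepsilon$-trace equivalent to this system.

*The inputs of $M_r$ have little effect.* Take two inputs of $M_r$. Delay both by $T$, precede them by a common input, and start from a common point of $Z_0$. After time $T$, both outputs are bounded by $\varepsilon+e^{-T}$. Letting $T\to\infty$ shows that any two zero-state responses of $M_r$ differ by at most $2\varepsilon$.

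If $y$ is an output of $M$, then so is $-y$. Take half the difference of two abstract outputs matching them. This shows that $y$ is within $2\varepsilon$ of some function $C_re^{A_rt}z$.

Let $\mathcal V$ be the space of complex solutions of $\chi(d/dt)f=0$, where $\chi$ is the characteristic polynomial of $A_r+I$. It has dimension $k$, is translation invariant, and contains every component of $e^tC_re^{A_rt}z$.

Put $\Phi(t)=N^{-1}\sum_{l=0}^{N-1}e^{2\pi\mathrm ilt}$. Fix $a$ and $0\le j<N$, and start from $x_{al}=N^{-1/2}e^{-2\pi\mathrm ilj/N}$, with the other blocks zero. We obtain $f_{aj}\in\mathcal V$ with
$$\big|f_{aj}(t)-\operatorname{Re}\big(e^{\mathrm i\Omega_at}\Phi(t-j/N)\big)\big|\le6\varepsilon\qquad(0\le t\le1).\tag{14}$$

*A matrix of low rank.* Let $\phi_a(s)=N^2e^{-\mathrm i\Omega_as}$ on $[0,N^{-2}]$, and $\phi_a=0$ elsewhere. Define
$$H_{(a,j),(a',j')}=2\operatorname{Re}\iint f_{aj}(j'/N+r+s)\,\phi_a(r)\,\phi_{a'}(s)\,dr\,ds.$$
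The integral in $r$ produces an element of $\mathcal V$ that depends only on the row. The remaining operation is a linear functional that depends only on the column. After taking real parts, $\operatorname{rank}H\le2k$.

Consider first $a=a'$. We have $\Phi((j'-j)/N)=\mathbf 1_{j=j'}$ and $|\Phi'|\le\pi N$. Since $2\pi/N\le\varepsilon$, (14) gives
$$|f_{aj}(j'/N+s)-\mathbf 1_{j=j'}\cos\Omega_as|\le7\varepsilon\qquad(0\le s\le2N^{-2}).$$
Also $\|\phi_a\|_{L^1}=1$ and $\iint\cos(\Omega_a(r+s))\phi_a(r)\phi_a(s)\,dr\,ds=\frac12$. So every diagonal block of $H$ is entrywise within $14\varepsilon$ of the identity.

Removing the singular values that are at most $\varepsilon$ changes each entry by at most $\varepsilon$. By Fact C with $\beta=15\varepsilon$, each diagonal block has at least
$$d=c\log N/(\varepsilon^2\log(1/\varepsilon))$$
singular values greater than $\varepsilon$.

For $a\ne a'$, direct integration gives $|\phi_a*\phi_{a'}|\le2N^4/|\Omega_a-\Omega_{a'}|\le1/\pi$, on a support of length $2N^{-2}$. Since $|f_{aj}|\le2$ on $[0,1]$, these entries of $H$ have modulus at most $4N^{-2}$. The off-diagonal blocks together have norm at most $4p/N<\varepsilon$. Weyl's inequality gives $2k\ge\operatorname{rank}H\ge pd$.

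**Part (b).** Let $N\ge1$, $n_0=576N^2$, $X_0=\{0\}$ and $U=[-1,1]$. Take the two transfer functions
$$\frac{2N}{s+2N},\qquad\frac{2N}{s+2N}\Big(\frac{n_0}{s+n_0}\Big)^{n_0}.$$
They have a joint realization of order $n=n_0+1$. It has a certificate with $\alpha=1$, and $\kappa=O(n^2)$ by Remark 1. The impulse responses $h_1,h_2$ are probability densities, so $|y_i|\le1$.

The function $h_2$ is the convolution of $h_1$ with a density of mean $1$ and variance $1/n_0$. Translation by $r$ changes $h_1$ by at most $4N|r|$ in $L^1$. Hence
$$\|h_2-h_1(\cdot-1)\|_{L^1}\le4N/\sqrt{n_0}=\tfrac16.$$
Every trajectory of a $\frac16$-trace equivalent system therefore satisfies
$$|y_{r,2}(t+1)-y_{r,1}(t)|\le\tfrac12.\tag{15}$$

For signs $s_1,\dots,s_N$, let $u=s_j$ on $[(j-1)/N,j/N)$. Then $s_jy_1(j/N)\ge1-2e^{-2}>\frac23$. Take a matching abstract trajectory, and replace its input after time $1$ by a fixed $v_0\in V$. It still satisfies $s_jy_{r,1}(j/N)>\frac12$. By (15), $s_jy_{r,2}(1+j/N)>0$ for all $j$.

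The vector $(y_{r,2}(1+j/N))_{j=1}^N$ is a fixed affine function of $z(1)\in\mathbb R^k$. Its range meets every open orthant of $\mathbb R^N$, which no affine hyperplane does. Thus $k\ge N\ge c\sqrt n$. ∎
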